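\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Real}{\mathbb R}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Dv}{\mathbf D}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Exact Training-Conditional Coverage Exponents under Covariate Shift,\\
With or Without Data Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted conformal methods retain marginal coverage under covariate shift, but their error rate given the training data is random. For every bounded likelihood ratio, we find the exact worst-case exponent of its upper tail for the split conformal method. Our main result is that weighted full conformal and weighted jackknife+, which train and calibrate on the same points, obey the same Chernoff bound up to an explicit factor when the learner is stable and the response has a bounded conditional density. With stability of order $1/n$, the three methods therefore share one exponent near the nominal level. With a general stability constant $c$, reusing the data costs an excess error of order $c\log(1/\delta)$ at confidence $1-\delta$. This cost involves neither the dimension nor the size of the shift, and its order is optimal. We also treat unbounded likelihood ratios and learners that are not uniformly stable, such as importance-weighted kernel regression.
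\end{abstract}

\section{Introduction}

Conformal prediction turns a fitted model into a set-valued predictor with finite-sample coverage \citep{vovk05}. From data $\Dv=(Z_1,\dots,Z_n)$, $Z_i=(X_i,Y_i)\in\Xc\times\Real$, and a level $\alpha\in(0,1)$, it builds a set $\hat C(X_{\rm test})$ that misses $Y_{\rm test}$ with probability at most $\alpha$. That probability averages over $\Dv$. A user holds one dataset and experiences the error rate
\[
P_e(\Dv):=\P\big(Y_{\rm test}\notin\hat C(X_{\rm test})\mid\Dv\big).
\]
A \emph{training-conditional} guarantee bounds the upper tail of $P_e(\Dv)$. For i.i.d.\ data, split conformal has such a guarantee with any learner \citep{vovk12}. Full conformal and jackknife+ do not \citep{bian23}, although algorithmic stability restores one \citep{liang23}.

Under covariate shift, all three methods are weighted by the likelihood ratio $w$ of the test and training covariates \citep{tibshirani19,prinster22}. \citet[Theorems 1, 4 and 6]{px26} showed that if $w\le B$, then with probability $1-\delta$,
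\begin{equation}\label{eq:old}
P_e(\Dv)-\alpha\ \lesssim\ B\sqrt{\frac{\log(2/\delta)}{n}}
+L_0\,\frac{\kappa_2}{\kappa_1}\,c\,\sqrt{n\log\frac{2p}{\delta}} .
\end{equation}
The second term is absent for split conformal. For the other two methods, $c$ is the uniform stability constant, $L_0$ bounds a residual density, and the model is assumed to be $(\kappa_1,\kappa_2)$-bi-Lipschitz in a parameter of dimension $p$. For split conformal, \citet{p26a} has since replaced the first term by a Bernstein bound with the correct variance $\sigma^2\le\alpha(1-\alpha)B$. That proof needs independent calibration scores. For weighted full conformal and weighted jackknife+, \eqref{eq:old} is the best bound we know of.

In this paper we show that the scores need not be independent. Let $L$ bound the density of the residual given the covariate. The results are as follows.
\begin{itemize}
\item We identify an exponent $I(a)$, determined by $\alpha$ and the law of $w$, such that the worst case of $\P(P_e>a)$ is $e^{-nI(a)+o(n)}$ for split conformal. The same is true for full conformal and jackknife+, for every $a\in(\alpha,1)$ if $Lc=o(1/n)$ and for all $a$ near $\alpha$ if $Lc=O(1/n)$. The upper bounds are non-asymptotic (Theorems~\ref{thm:split} and~\ref{thm:main}, Corollary~\ref{cor:exact}).
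\item For every $c$, full conformal and jackknife+ satisfy, with probability $1-\delta$,
\begin{equation}\label{eq:new}
P_e(\Dv)-\alpha\ \le\ \sigma\sqrt{\frac{2\log(2/\delta)}{n}}+\Big(\frac{3B}{n}+16Lc\Big)\log\frac2\delta
\end{equation}
(Theorem~\ref{thm:bern}). No parametrization is assumed, the factor $\sqrt n$ in the stability term of \eqref{eq:old} is gone, and $B$ does not multiply $c$. The order $Lc\log(1/\delta)$ is optimal (Theorem~\ref{thm:lower}).
\item The ratio $w$ and the influence of a training point may both be unbounded. The constant $c$ is then replaced by an average influence.
\end{itemize}
Our density condition is conditional on the covariate, and it does not follow from the one behind \eqref{eq:old}. Corollary~\ref{cor:infl} removes it for inflated sets, and Corollary~\ref{cor:px} improves \eqref{eq:old} under the original condition.

The main tool is a change of measure for a tilt that depends on the sample being tilted (Lemma~\ref{lem:key}). Its total mass is the expected number of self-consistent runs of a rejection sampler. We show that at most one such run can have few near misses, and that a typical one does have few.

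\section{Background and Related Work}

\subsection{Conformal prediction under distribution shift}
The training points are i.i.d.\ from $P=P_X\times P_{Y|X}$, and the independent test point has law $Q=Q_X\times P_{Y|X}$. We assume $Q_X\ll P_X$, with known ratio $w=dQ_X/dP_X$, and put $W_i=w(X_i)$. All maps are taken to be jointly measurable. Given a candidate $(x,y)$, each method forms numbers $S_1,\dots,S_n,S$ and excludes $y$ from $\hat C(x)$ exactly when
\begin{equation}\label{eq:rej}
\sum_{i=1}^nW_i\ind\{S_i<S\}\ \ge\ (1-\alpha)\Big(\sum_{i=1}^nW_i+w(x)\Big).
\end{equation}
This says that $S$ exceeds the weighted $(1-\alpha)$-quantile of $S_1,\dots,S_n,\infty$. The \emph{$\gamma$-inflated} set is obtained by replacing each $S_i$ with $S_i+\gamma$.

\subsection{Split conformal, full conformal and jackknife+}
For split conformal we condition on the training fold, so the score $s$ is fixed and $\Dv$ is the calibration sample. Then $S_i=s(Z_i)$ and $S=s(x,y)$. Besides the Bernstein bound above, \citet{p26a} proves a Bentkus-type bound and a lower bound of order $n^{-1/2}$, and \citet{p26b} derives process limits. Modified procedures with training-conditional guarantees are based on subsampling \citep{park22} or on clipping the weights \citep{wang26}.

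Let $\hat\mu_D:\Xc\to\Real$ be the predictor that a deterministic algorithm fits to a tuple $D$. Weighted full conformal \citep{tibshirani19} appends $(x,y)$ to $\Dv$ and uses
\[
S_i=|Y_i-\hat\mu_{\Dv\cup(x,y)}(X_i)|,\qquad S=|y-\hat\mu_{\Dv\cup(x,y)}(x)|.
\]
Let $\hat\mu^{-i}$ be the fit without $Z_i$, and $R_i=|Y_i-\hat\mu^{-i}(X_i)|$. Weighted jackknife+ \citep{barber21,prinster22} excludes $y$ when \eqref{eq:rej} holds for at least one of the two choices
\[
(S_i,S)=(\hat\mu^{-i}(x)+R_i,\ y),\qquad (S_i,S)=(-\hat\mu^{-i}(x)+R_i,\ -y).
\]
Without weights, training-conditional guarantees for stable learners appear in \citet{steinberger23} and \citet{amann23} for leave-one-out intervals, in \citet{liang23} for both methods, and in \citet{lrc26} for full conformal.

\subsection{Concentration for stable algorithms}
For a bounded loss with uniform stability $c$ \citep{bousquet02}, the generalization gap is $O(c\log(1/\delta)+\sqrt{\log(1/\delta)/n})$. \citet{feldman19} and \citet{bkz20} proved this up to logarithmic factors, and \citet{nn26} removed the last of them. These bounds do not directly give \eqref{eq:new}, because a weighted miscoverage indicator is not a stable loss. Smoothing it over a width $h$ produces a bias $Lh$ and a stability constant $Bc/h$, hence a term of order $\sqrt{BLc\log(1/\delta)}$.

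Three ideas below come from earlier work. The reduction to one weighted sum at a population quantile is used for a fixed score by \citet{p26a}. Reading the expectation of a product as an expected number of fixed points is the idea of \citet{nn26}, who work on the Rademacher cube and bound a second factorial moment. Our rejection sampler and uniqueness argument take the place of that step, which lets us handle indicators and weights with no loss in the exponent. Finally, Theorem~\ref{thm:lower}(ii) adapts the rare-feature construction of \citet{dewasurendra26} from generalization gaps to coverage.

\section{Conditional Coverage Guarantees}

For $a\in(0,1)$ let $\Gc_a=\{g:\Xc\to[0,1]:\ \E_Qg=a\}$. One should think of $g(x)$ as the probability, given $X=x$, that the score falls in the top $a$-fraction of the test population. Given $B>0$, put $v=\min(w,B)$ and define
\begin{gather*}
m(\lambda,g)=\E_P\big[g\,e^{-\lambda(1-\alpha)v}+(1-g)\,e^{\lambda\alpha v}\big],\qquad
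M(\lambda,a)=\sup_{g\in\Gc_a}m(\lambda,g),\\
\sigma^2=\sup_{g\in\Gc_\alpha}\E_P\big[v^2\big(\alpha^2+(1-2\alpha)g\big)\big]\ \le\ \min\big\{\alpha(1-\alpha)B,\ \E_Pv^2\big\}.
\end{gather*}
When $w\le B$ we have $v=w$, and for $a\in(\alpha,1)$ we set
\[
I(a)=-\log\min_{\lambda\ge0}M(\lambda,a),
\]
with $\lambda_a$ a minimizer. The supremum in $M$ is then attained by placing $g$ on the $a$-fraction of $Q_X$ where $(e^{\lambda\alpha w}-e^{-\lambda(1-\alpha)w})/w$ is smallest, so $I$ can be computed from the law of $w$. Lemma~\ref{lem:M} shows that $\lambda_a$ exists and that, as $\eps\downarrow0$,
\begin{equation}\label{eq:local}
\lambda_{\alpha+\eps}=O(\eps),\qquad I(\alpha+\eps)=\frac{\eps^2}{2\sigma^2}+O(\eps^3).
\end{equation}

\subsection{Split conformal}
Write $\mathrm{kl}(\alpha\|a)=\alpha\log\frac\alpha a+(1-\alpha)\log\frac{1-\alpha}{1-a}$.

\begin{theorem}[Split conformal]\label{thm:split}
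Let $w\le B$. For every score and every $a\in(\alpha,1)$,
\[
\P\big(P_e(\Dv)>a\big)\ \le\ e^{-nI(a)}\ \le\ \Big(1-\frac{1-e^{-\mathrm{kl}(\alpha\|a)}}{B}\Big)^n .
\]
\end{theorem}

This is Chernoff's bound applied to the sum of \citet{p26a}. By Corollary~\ref{cor:exact} below, no bound valid for all scores and conditional laws has a larger exponent. It is the benchmark for the two methods that do not split the data.

\subsection{Full conformal and jackknife+}

\begin{assumption}[Stability]\label{as:stab}
There is a function $c:\Xc\to[0,\infty)$ with $\E_Qc<\infty$ such that deleting a point $(x,y)$ from any tuple of size $n$ or $n+1$ changes the fitted predictor by at most $c(x)/2$ in supremum norm.
\end{assumption}

\begin{assumption}[Bounded density]\label{as:dens}
For every tuple $D$ of size $n$ and every $x$, the variable $|Y-\hat\mu_D(x)|$ with $Y\sim P_{Y|X=x}$ has a density bounded by $L$.
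\end{assumption}

Assumption~\ref{as:dens} holds for every algorithm if $P_{Y|X}$ has a density bounded by $L/2$. Symmetry of the algorithm is not needed. Fix a number $\bar c\ge\E_Qc$ and put
\[
\eta=L\bar c,\qquad \pi_n=\P\Big(\frac1n\sum_{i=1}^nc(X_i)>\bar c\Big).
\]
Uniform stability, as assumed by \citet{px26}, is the case of constant $c$. Taking $\bar c=c$ then gives $\eta=Lc$ and $\pi_n=0$. Every statement in this subsection applies to both weighted full conformal and weighted jackknife+.

\begin{theorem}[Chernoff bound without splitting]\label{thm:main}
Let $w\le B$ and let Assumptions~\ref{as:stab} and~\ref{as:dens} hold. For every $a\in(\alpha,1)$ and every $\lambda\ge0$ such that $\theta:=4n\eta\lambda e^{\lambda B}<1$,
\[
\P\big(P_e(\Dv)>a+\eta\big)\ \le\ \frac{M(\lambda,a)^n}{1-\theta}+\pi_n .
\]
In particular, if $\theta<1$ for $\lambda=\lambda_a$, the bound is $e^{-nI(a)}/(1-\theta)+\pi_n$.
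\end{theorem}

The next theorem places no restriction on $\eta$ or on $w$.

\begin{theorem}[Arbitrary shift]\label{thm:bern}
Let Assumptions~\ref{as:stab} and~\ref{as:dens} hold. Fix $B>0$, $t\ge0$ and $\delta\in(0,1)$, and put $u=\log(2/\delta)$, $\tau=\E_P(w-B)_+$ and $\hat\tau=\frac1n\sum_i(W_i-B)_+$. With probability at least $1-\delta-\pi_n-\P(\hat\tau>t)$,
\[
P_e(\Dv)\ \le\ \alpha+\sigma\sqrt{\frac{2u}{n}}+\frac{3Bu}{n}+16\eta u+\frac32\big((1-\alpha)\tau+\alpha t\big).
\]
For split conformal the same holds with $\eta=\pi_n=0$ and without the two assumptions.
\end{theorem}

For $w\le B$, $t=0$ and constant $c$, this is \eqref{eq:new}. The leading term corresponds to the exact quadratic coefficient in \eqref{eq:local}. We keep the notation $u=\log(2/\delta)$ from here on.

\begin{corollary}[Moment condition]\label{cor:mom}
In the setting of Theorem~\ref{thm:bern}, suppose $\E_Pw^r\le K_r$ for some $r\in(1,2]$. With probability at least $1-2\delta-\pi_n$,
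\[
P_e(\Dv)\le\alpha+12\Big(\frac{K_r}{\delta n^{r-1}}\Big)^{1/r}+16\eta u .
\]
\end{corollary}

For $r=2$, \citet{px26} have $1/(\delta\sqrt n)$ in place of $1/\sqrt{\delta n}$. The latter rate was obtained for split conformal by \citet{p26a}. The next two corollaries dispense with Assumption~\ref{as:dens}.

\begin{corollary}[No density condition]\label{cor:infl}
Under Assumption~\ref{as:stab} alone, and for every $\gamma>0$, Theorems~\ref{thm:main} and~\ref{thm:bern} and Corollary~\ref{cor:mom} hold for the $\gamma$-inflated sets with $\eta=\bar c/\gamma$.
\end{corollary}

\begin{corollary}[Density at one predictor]\label{cor:px}
Let $w\le B$ and let Assumption~\ref{as:stab} hold with a constant $c>0$. Let $\mu_0$ be a fixed function with $\|\mu_0-\E\hat\mu_\Dv\|_\infty\le b$, and suppose $|Y-\mu_0(X)|$ has a density bounded by $L_0$ under $Q$. With probability at least $1-2\delta$, the uninflated sets satisfy
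\[
P_e(\Dv)\le\alpha+(\sqrt2\,\sigma+1)\sqrt{\frac un}+\frac{3Bu}{n}+L_0\big(4b+23c\sqrt{nu}\big).
\]
\end{corollary}

The density condition of \citet{px26} is of this form, with $\mu_0=\mu_{\E\hat\beta}$ for a parametric fit $\mu_{\hat\beta}$. Their bi-Lipschitz condition and the bounded differences inequality give $b=O((\kappa_2/\kappa_1)c\sqrt{n\log 2p})$, so the second term of \eqref{eq:old} is recovered and the first is improved. If the model is linear in its parameter, as in ridge regression, then $b=0$, and $p$, $\kappa_1$ and $\kappa_2$ all disappear.

\subsection{Optimality}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $P_X$ and $Q_X$.
\begin{enumerate}
\item[(i)] Let $w\le B$, $a\in(\alpha,1)$ and $\kappa>0$. There is a law $P_{Y|X}$ with bounded density such that, with $\hat\mu\equiv0$ and $s(x,y)=|y|$, all three methods satisfy
\[
\liminf_{n\to\infty}\frac1n\log\P(P_e(\Dv)>a)\ge-I(a)-\kappa .
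\]
\item[(ii)] Let $K=\E_Pw^2<\infty$, $n\ge16K/\alpha^2$ and $\eta>0$. Let $k$ be an integer with $1\le k\le n/8$ and $k\eta\le2\min(\alpha,1-\alpha)$. One can append finitely many independent fair bits to the covariate, which leaves $w$ unchanged, and choose $P_{Y|X}$ and a symmetric algorithm satisfying Assumptions~\ref{as:stab} and~\ref{as:dens} with $c\equiv\eta$ and $L=1$, so that full conformal and jackknife+ both satisfy
\[
\P\Big(P_e(\Dv)\ge\alpha+\Big(\frac k8-1\Big)\eta-4\sqrt{\frac Kn}\Big)\ge\frac{7^{-k}}2 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Exact exponent]\label{cor:exact}
Fix $P_X$ and $Q_X$ with $w\le B$, and fix $a\in(\alpha,1)$. For split conformal,
\begin{equation}\label{eq:exact}
\lim_{n\to\infty}\frac1n\log\,\sup\,\P\big(P_e(\Dv)>a\big)=-I(a),
\end{equation}
where the supremum is over scores and conditional laws. Now let $\eta_n=O(1/n)$ satisfy $\limsup_n4n\eta_n\lambda_ae^{\lambda_aB}<1$. Then \eqref{eq:exact} also holds for full conformal and for jackknife+, with the supremum over conditional laws and algorithms that satisfy Assumptions~\ref{as:stab} and~\ref{as:dens} with constant $c$ and $Lc\le\eta_n$.
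\end{corollary}

The last condition on $\eta_n$ holds for all $a$ if $\eta_n=o(1/n)$. By \eqref{eq:local}, it holds for all $a$ in some interval $(\alpha,a_0)$ whenever $\eta_n=O(1/n)$.

Theorem~\ref{thm:lower}(ii), with $k$ of order $\log(1/\delta)$ and $n$ large, shows that the term $\eta\log(1/\delta)$ cannot be reduced by more than a constant factor. It also shows that Theorem~\ref{thm:main} needs some restriction on $n\eta$. Indeed, let $a-\alpha<\min(\alpha,1-\alpha)/4$ and $\eta=C/n$ with $C$ large. A suitable $k=(8+o(1))(a-\alpha)n/C$ gives $\P(P_e>a+\eta)\ge7^{-k}/2$, which is exponentially larger than $e^{-nI(a)}$.

\section{Discussion}

\noindent{\bf Kernel regression.}
\citet{px26} conjecture that their assumptions extend from ridge regression to truncated kernel methods. Our bounds apply with no truncation. Let $\mathcal H$ be a reproducing kernel Hilbert space whose kernel is at most $1$ on the diagonal, and let $\ell$ be convex and $1$-Lipschitz in its first argument. For $\Lambda>0$ and a function $\omega\ge0$, let $\hat\mu_D$ minimize
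\[
\sum_{(x_i,y_i)\in D}\omega(x_i)\,\ell(f(x_i),y_i)+\Lambda\|f\|_{\mathcal H}^2 .
\]
Let $f$ and $f'$ be the minimizers with and without $(x,y)$. Adding their two strong convexity inequalities, as in \citet{bousquet02}, gives
\[
2\Lambda\|f-f'\|_{\mathcal H}^2\le\omega(x)|f(x)-f'(x)|\le\omega(x)\|f-f'\|_{\mathcal H}.
\]
So Assumption~\ref{as:stab} holds with $c=\omega/\Lambda$. For $\omega\equiv1$ we get $\eta=L/\Lambda$. The stability term in \eqref{eq:new} then vanishes as soon as $\Lambda\to\infty$, whereas \eqref{eq:old} needs $\Lambda\gg\sqrt n$ even in fixed dimension. For importance weighting, $\omega=w$, the function $c$ may be unbounded. If $K=\E_Pw^2<\infty$, we can still take $\bar c=2K/\Lambda$, and Chebyshev's inequality gives $\pi_n\le1/n$.

\medskip
\noindent{\bf Estimation of the likelihood ratio.}
Suppose the methods are run with an estimate $\hat w$ built from independent data. Since \eqref{eq:rej} is invariant to scaling, we may normalize $\E_P\hat w=1$. Our results then apply to the test law $\hat wP$. Passing to $Q$ adds at most the total variation distance $\frac12\E_P|\hat w-w|$ to $P_e(\Dv)$, as in the marginal analysis of \citet{lei21}.

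\section{Conclusion}
For a sufficiently stable learner and a response with bounded conditional density, using the same $n$ points for training and calibration gives the same worst-case tail exponent as calibrating on $n$ fresh points. With weaker stability the additional error is of order $Lc\log(1/\delta)$, whatever the shift. We have not determined the best numerical constant in that term, the exact exponent when $n\eta$ is large, or whether the factor $\sqrt n$ in Corollary~\ref{cor:px} is necessary.

\appendix

\section{Technical Lemmas: A Sample-Dependent Change of Measure}

\subsection{Background}
The following is the weighted Simes inequality \citep{simes86,bh97}. We include the standard leave-one-out proof.

\begin{lemma}\label{lem:simes}
Let $T_1,\dots,T_k\in(0,\infty]$ be independent, with $\P(T_j\le t)\le\ell_jt$ for all $t>0$. Let $\beta_j\ge0$ and $N(t)=\sum_j\beta_j\ind\{T_j\le t\}$. Then
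\[
\P\big(N(t)\ge t\text{ for some }t>0\big)\le\sum_j\beta_j\ell_j .
\]
\end{lemma}

\begin{proof}
Discard the indices with $\beta_j=0$. Let $R=\sup\{t\ge0:N(t)\ge t\}$. As $N$ is nondecreasing, $N(R)\ge R$. Hence $N(N(R))\ge N(R)$, which forces $N(R)=R$. Define $R_j$ in the same way, with $T_j$ replaced by $0$. Then $R_j\ge\beta_j>0$, and $R_j$ is independent of $T_j$. If $T_j\le R$, the replacement does not change $N$ on $[R,\infty)$, so $R_j=R$. On $\{R>0\}$ we therefore have
\[
1=\frac{N(R)}R\le\sum_j\beta_j\frac{\ind\{T_j\le R_j\}}{R_j}.
\]
The right side has expectation at most $\sum_j\beta_j\ell_j$.
\end{proof}

\subsection{The change of measure}
In this subsection the response may take values in any measurable space. Call a family of scores $s_D(x,y)$, indexed by $n$-tuples $D=(z_1,\dots,z_n)$ with $z_i=(x_i,y_i)$, \emph{$(c,L)$-regular} if:
\begin{enumerate}
\item[(a)] $\|s_D-s_{D'}\|_\infty\le\frac12\sum_{i:z_i\ne z_i'}\big(c(x_i)+c(x_i')\big)$ for all $D,D'$;
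\item[(b)] for all $D$ and $x$, the variable $s_D(x,Y)$ with $Y\sim P_{Y|X=x}$ has a density bounded by $L$.
\end{enumerate}
For $a\in(0,1)$ let
\[
q_D=\inf\{t:Q(s_D\le t)\ge1-a\},\qquad A_D=\{z:s_D(z)>q_D\}.
\]
By (b), $Q(A_D)=a$. Also $|q_D-q_{D'}|\le\|s_D-s_{D'}\|_\infty$.

\begin{lemma}[Change of measure]\label{lem:key}
Let $(s_D)$ be $(c,L)$-regular, and let $f^0\ge f^1>0$ be bounded functions on $\Xc$. Put $f_D(x,y)=f^1(x)$ on $A_D$ and $f_D(x,y)=f^0(x)$ off $A_D$. Define
\[
m_D=\E_Pf_D,\qquad
\theta_D=\frac{2L}{m_D}\sum_{i=1}^n\E_P\big[(c(X)+c(x_i))\,(f^0-f^1)(X)\big].
\]
Then
\[
\E\Big[(1-\theta_\Dv)_+\prod_{i=1}^n\frac{f_\Dv(Z_i)}{m_\Dv}\Big]\le1 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the sampler.} Fix $H>\sup f^0$. For $1\le i\le n$ and $j\ge1$, draw independent \emph{proposals} $(\zeta_{ij},U_{ij})$ from $P\times\mathrm{Unif}[0,H]$, and let $X_{ij}$ be the covariate of $\zeta_{ij}$. A tuple $D$ \emph{accepts} a proposal $(\zeta,U)$ if $U\le f_D(\zeta)$, and rejects it otherwise. For $J\in\{1,2,\dots\}^n$ let $D(J)=(\zeta_{1J_1},\dots,\zeta_{nJ_n})$. Call $J$ \emph{consistent} if, in every row $i$, the first proposal accepted by $D(J)$ has index $J_i$.

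Let $J$ be consistent and write $D(J)=D=(z_1,\dots,z_n)$. To each rejected proposal $(i,j)$, $j<J_i$, assign the margin
\[
T_{ij}=\begin{cases}s_D(\zeta_{ij})-q_D&\text{if }U_{ij}\le f^0(X_{ij}),\\ \infty&\text{otherwise.}\end{cases}
\]
In the first case rejection forces $\zeta_{ij}\in A_D$ and $U_{ij}>f^1(X_{ij})$. In particular, $T_{ij}>0$ always. Put
\[
N_J(t)=\sum_{i=1}^n\sum_{j<J_i}\big(c(X_{ij})+c(x_i)\big)\ind\{T_{ij}\le t\}.
\]
Call $J$ \emph{rigid} if it is consistent and $N_J(t)<t/2$ for all $t>0$.

\emph{Step 2: at most one $J$ is rigid.} Let $J\ne J'$ be consistent, with tuples $D$ and $D'$, and set
\[
d=\sum_{i:J_i\ne J_i'}\big(c(x_i)+c(x_i')\big).
\]
By (a), $\|(s_D-q_D)-(s_{D'}-q_{D'})\|_\infty\le d$. Consider a row with $J_i'<J_i$. The proposal $(i,J_i')$, whose point is $z_i'$, is accepted by $D'$ and rejected by $D$. Hence $U_{iJ_i'}\le f^0(x_i')$ and $z_i'\in A_D\setminus A_{D'}$, so its margin for $J$ lies in $(0,d]$. It thus contributes $c(x_i')+c(x_i)$ to $N_J(d)$. In the same way, a row with $J_i<J_i'$ has a margin for $J'$ in $(0,d]$ and contributes $c(x_i)+c(x_i')$ to $N_{J'}(d)$. It follows that
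\[
0<d\le N_J(d)+N_{J'}(d),
\]
so $J$ and $J'$ are not both rigid.

\emph{Step 3: the probability of consistency.} Fix a deterministic $J$. The tuple $D(J)$ has law $P^n$, and it is independent of all the $U_{ij}$ and of the remaining $\zeta_{ij}$. With $p=m_D/H\in(0,1)$,
\begin{equation}\label{eq:cons}
\P\big(J\text{ consistent}\mid D(J)=D\big)=\prod_{i=1}^n\frac{f_D(z_i)}{m_D}\ \prod_{i=1}^np(1-p)^{J_i-1}.
\end{equation}

\emph{Step 4: the probability of rigidity.} Condition on $D(J)=D$ and on the consistency of $J$. The proposals $(i,j)$ with $j<J_i$ are then independent, each distributed as a proposal conditioned on rejection by the fixed tuple $D$. Let $\rho(x)>0$ be the probability that $D$ rejects a proposal with covariate $x$. Each $X_{ij}$ has conditional law $\rho(x)P_X(dx)/(1-p)$. Given these covariates as well, the margins are independent. By (b), if $X_{ij}=x$, the conditional probability of $\{T_{ij}\le t\}$ is at most
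\[
\frac{(f^0-f^1)(x)}{H}\cdot\frac{Lt}{\rho(x)} .
\]
Apply Lemma~\ref{lem:simes} with weights $2(c(X_{ij})+c(x_i))$ and then average over the covariates. The factor $\rho$ cancels, and
\begin{equation}\label{eq:rigid}
\P\big(J\text{ not rigid}\mid J\text{ consistent},\,D(J)=D\big)
\le\frac{2L}{H(1-p)}\sum_{i=1}^n(J_i-1)\,\E_P\big[(c(X)+c(x_i))(f^0-f^1)(X)\big].
\end{equation}

\emph{Step 5: summation.} The second product in \eqref{eq:cons} is a probability mass function in $J$, under which $J_i-1$ has mean $(1-p)/p$. Since $Hp=m_D$, the right side of \eqref{eq:rigid} has mean $\theta_D$ under it. Thus
\[
\sum_J\P\big(J\text{ rigid}\mid D(J)=D\big)\ \ge\ (1-\theta_D)_+\prod_{i=1}^n\frac{f_D(z_i)}{m_D},
\]
where the positive part is justified because the left side is nonnegative. Integrate over $D\sim P^n$. The left side becomes the expected number of rigid $J$, which is at most $1$ by Step~2.
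\end{proof}

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $(s_D)$ be $(c,L)$-regular and $v=\min(w,B)$. If $\lambda\ge0$ and $\theta=4n\eta\lambda e^{\lambda B}<1$, then for all $t\ge0$,
\[
\P\Big(\sum_{i=1}^nv(X_i)\big(\alpha-\ind_{A_\Dv}(Z_i)\big)\ge-nt\Big)\le\frac{e^{n\lambda t}M(\lambda,a)^n}{1-\theta}+\pi_n .
\]
\end{lemma}

\begin{proof}
Take $f^0=e^{\lambda\alpha v}$ and $f^1=e^{-\lambda(1-\alpha)v}$, so that $f_D=\exp(\lambda v(\alpha-\ind_{A_D}))$. The function $g_D(x)=P(A_D\mid X=x)$ satisfies $\E_Qg_D=Q(A_D)=a$, because $P$ and $Q$ have the same conditional law. Hence $m_D=m(\lambda,g_D)\le M(\lambda,a)$. Moreover,
\[
f^0-f^1=e^{\lambda\alpha v}(1-e^{-\lambda v})\le\lambda we^{\lambda\alpha B},\qquad m_D\ge e^{-\lambda(1-\alpha)B}.
\]
Using $\E_P[wc]=\E_Qc$ and $\E_Pw=1$, we find
\[
\theta_D\le2L\lambda e^{\lambda B}\Big(n\E_Qc+\sum_ic(x_i)\Big).
\]
So $\theta_\Dv\le\theta$ outside an event of probability $\pi_n$. If $\theta_\Dv\le\theta$ and the event in the statement occurs, the integrand in Lemma~\ref{lem:key} is at least $(1-\theta)e^{-n\lambda t}M(\lambda,a)^{-n}$. Markov's inequality finishes the proof.
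\end{proof}

\subsection{Properties of the exponent}

\begin{lemma}\label{lem:M}
Let $a=\alpha+\eps\in(\alpha,1)$ and $\tau=\E_P(w-B)_+$. For $0\le\lambda<3/B$,
\begin{equation}\label{eq:mgf}
\log M(\lambda,a)\le-\lambda\big(\eps-(1-\alpha)\tau\big)+\frac{\lambda^2(\sigma^2+B\eps)}{2(1-\lambda B/3)} .
\end{equation}
For each $\lambda\ge0$, $M(\lambda,\cdot)$ is continuous on $(0,1)$. If $w\le B$, then $\lambda_a$ exists and \eqref{eq:local} holds.
\end{lemma}

\begin{proof}
For $g\in\Gc_a$, let $X\sim P_X$, let $\chi$ be Bernoulli with mean $g(X)$ given $X$, and put $\xi=v(X)(\alpha-\chi)$. Then $m(\lambda,g)=\E e^{\lambda\xi}$, $|\xi|\le B$, and
\[
\E\xi=-\eps+\E_P[(w-v)(g-\alpha)]\le-\eps+(1-\alpha)\tau,\qquad
\E\xi^2=\E_P\big[v^2(\alpha^2+(1-2\alpha)g)\big].
\]
The map $g\mapsto(\alpha/a)g$ sends $\Gc_a$ into $\Gc_\alpha$, and $g\mapsto g+(1-g)\eps/(1-\alpha)$ sends $\Gc_\alpha$ into $\Gc_a$. Each moves $g$ by $\eps$ in $L^1(Q_X)$. Since $v^2\le Bw$,
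\begin{equation}\label{eq:var}
\Big|\sup_{g\in\Gc_a}\E\xi^2-\sigma^2\Big|\le B\eps .
\end{equation}
Expanding the exponential and using $k!\ge2\cdot3^{k-2}$ gives $\E e^{\lambda\xi}\le1+\lambda\E\xi+\lambda^2\E\xi^2/(2(1-\lambda B/3))$. This proves \eqref{eq:mgf}.

Both $m(\lambda,g)$ and the constraint defining $\Gc_a$ are affine in $g$. So $M(\lambda,\cdot)$ is concave and finite, hence continuous on $(0,1)$.

Now let $w\le B$. The function $M(\cdot,a)$ is continuous, since the functions $m(\cdot,g)$ are uniformly Lipschitz on bounded intervals, and $M(0,a)=1$. Taking $g\equiv a$ and applying Jensen's inequality,
\[
M(\lambda,a)\ge ae^{-\lambda(1-\alpha)}+(1-a)e^{\lambda\alpha}\ge1-\lambda\eps+\tfrac12(1-a)\alpha^2\lambda^2 .
\]
So a minimizer exists, and $\lambda_a\le2\eps/((1-a)\alpha^2)$. For $\lambda=O(\eps)$, Taylor's formula and \eqref{eq:var} give $M(\lambda,a)=1-\lambda\eps+\lambda^2\sigma^2/2+O(\eps^3)$. Here $\sigma^2\ge\alpha(1-\alpha)>0$, as $g\equiv\alpha$ shows. Minimizing over $\lambda$ yields \eqref{eq:local}.
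\end{proof}

\section{Proof of Theorem~\ref{thm:split}}\label{app:split}
Let $q=\inf\{t:Q(s\le t)\ge1-a\}$ and $A=\{s\ge q\}$, so that $Q(s>q)\le a\le Q(A)$. Suppose $\sum_iW_i(\alpha-\ind_A(Z_i))\le0$, that is, $\sum_iW_i\ind\{s(Z_i)<q\}\le(1-\alpha)\sum_iW_i$. Then \eqref{eq:rej} fails whenever $s(x,y)\le q$ and $w(x)>0$. Since $Q(w=0)=0$, we get $P_e(\Dv)\le a$. Therefore
\begin{equation}\label{eq:splitred}
P_e(\Dv)>a\quad\Longrightarrow\quad\sum_iW_i\big(\alpha-\ind_A(Z_i)\big)>0 .
\end{equation}
Put $g(x)=P(A\mid X=x)$. As $m(\lambda,\cdot)$ is nonincreasing, $m(\lambda,g)\le m(\lambda,ag/Q(A))\le M(\lambda,a)$. By independence and Markov's inequality, for all $\lambda,t\ge0$,
\begin{equation}\label{eq:splitch}
\P\Big(\sum_iv(X_i)\big(\alpha-\ind_A(Z_i)\big)\ge-nt\Big)\le e^{n\lambda t}M(\lambda,a)^n .
\end{equation}
So far $w$ was arbitrary. When $w\le B$, taking $t=0$ and $\lambda=\lambda_a$ gives the first inequality.

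For the second, convexity gives $e^{rw}\le1+(w/B)(e^{rB}-1)$ for all real $r$. Hence
\[
M(\lambda,a)\le1+\frac1B\Big(ae^{-\lambda B(1-\alpha)}+(1-a)e^{\lambda B\alpha}-1\Big).
\]
The choice $e^{\lambda B}=a(1-\alpha)/(\alpha(1-a))$ turns the bracket into $e^{-\mathrm{kl}(\alpha\|a)}-1$. \qed

\section{Proofs for Full Conformal and Jackknife+}

Put $s_D(x,y)=|y-\hat\mu_D(x)|$ for full conformal, and $s_D(x,y)=|y-\hat\mu_D(x)|-c(x)$ for jackknife+.

\begin{lemma}\label{lem:red}
Under Assumptions~\ref{as:stab} and~\ref{as:dens}, this family is $(c,L)$-regular, and
\[
P_e(\Dv)>a+\eta\quad\Longrightarrow\quad\sum_iW_i\big(\alpha-\ind_{A_\Dv}(Z_i)\big)>0 .
\]
\end{lemma}

\begin{proof}
Two tuples that differ only in position $i$ agree after that position is deleted. Their fits therefore differ by at most $(c(x_i)+c(x_i'))/2$. Changing one position at a time gives (a), and (b) is Assumption~\ref{as:dens}.

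We claim that, under Assumption~\ref{as:stab} alone, every pair $(S_i,S)$ used by either method satisfies
\begin{equation}\label{eq:compare}
S-S_i\le s_\Dv(x,y)+c(x)-s_\Dv(Z_i).
\end{equation}
For full conformal, deleting $(x,y)$ moves each of the two residuals by at most $c(x)/2$, which gives \eqref{eq:compare}. For jackknife+, both choices of $(S_i,S)$ satisfy
\[
S-S_i\le|y-\hat\mu^{-i}(x)|-R_i\le|y-\hat\mu_\Dv(x)|-|Y_i-\hat\mu_\Dv(X_i)|+c(X_i),
\]
and the last expression is the right side of \eqref{eq:compare}.

Suppose $\sum_iW_i(\alpha-\ind_{A_\Dv}(Z_i))\le0$, that is,
\begin{equation}\label{eq:good}
\sum_iW_i\ind\{s_\Dv(Z_i)\le q_\Dv\}\le(1-\alpha)\sum_iW_i .
\end{equation}
Let $w(x)>0$ and $s_\Dv(x,y)+c(x)\le q_\Dv$. By \eqref{eq:compare}, $S_i<S$ implies $s_\Dv(Z_i)<q_\Dv$. So \eqref{eq:rej} fails and $y\in\hat C(x)$. By (b),
\[
P_e(\Dv)\le Q\big(s_\Dv(X,Y)>q_\Dv-c(X)\big)\le a+L\,\E_Qc\le a+\eta .\qedhere
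\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Here $v=w$. Combine Lemma~\ref{lem:red} with Lemma~\ref{lem:chernoff} at $t=0$. \qed

\subsection{Proof of Theorem~\ref{thm:bern}}\label{app:bern}
Put $\nu=(1-\alpha)\tau+\alpha t$ and
\[
h=\sigma\sqrt{\frac n{2u}}+2B+14n\eta,\qquad
\eps=\sigma\sqrt{\frac{2u}n}+\frac{3Bu}n+14\eta u+\frac32\nu .
\]
Since $u>1/2$, we have $\eta\le2\eta u$. It is therefore enough to bound $\P(P_e(\Dv)>a+\eta)$ for $a=\alpha+\eps$, and we may assume $a<1$. Take $\lambda=1/h$. Then $\lambda B\le1/2$ and $\theta\le4\sqrt e/14<1/2$.

If $\sum_iW_i(\alpha-\ind_{A_\Dv}(Z_i))>0$ and $\hat\tau\le t$, then
\[
\sum_iv(X_i)\big(\alpha-\ind_{A_\Dv}(Z_i)\big)\ge-\alpha\sum_i\big(W_i-v(X_i)\big)\ge-n\alpha t .
\]
By Lemma~\ref{lem:chernoff} and \eqref{eq:mgf}, this last event has probability at most
\[
\pi_n+2\exp\Big(-\frac nh\Big[\eps-\nu-\frac{\sigma^2+B\eps}{2(h-B/3)}\Big]\Big).
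\]
The exponent is at most $-u$ provided that
\begin{equation}\label{eq:need}
\eps\ge\frac{h-B/3}{h-5B/6}\Big(\nu+\frac{uh}n\Big)+\frac{\sigma^2}{2(h-5B/6)} .
\end{equation}
Since $h\ge2B$, the first ratio is at most $1+B/h\le3/2$. Since $h-5B/6\ge\sigma\sqrt{n/(2u)}$, the last term is at most $\sigma\sqrt{u/(2n)}$. The right side of \eqref{eq:need} is thus at most
\[
\frac32\nu+\frac{u(h+B)}n+\sigma\sqrt{\frac u{2n}}=\eps .
\]
As $2e^{-u}=\delta$, we have shown that \eqref{eq:good} holds with probability at least $1-\delta-\pi_n-\P(\hat\tau>t)$, for any $(c,L)$-regular family. Lemma~\ref{lem:red} completes the proof. For split conformal, use \eqref{eq:splitred} and \eqref{eq:splitch} in place of Lemmas~\ref{lem:red} and~\ref{lem:chernoff}. \qed

\subsection{Proof of Corollary~\ref{cor:mom}}
Let $\Delta=(K_r/(\delta n^{r-1}))^{1/r}$ and $B=(nK_r/u)^{1/r}$. Since $u^{r-1}\le\max(1,u)\le1/\delta$, we have $Bu/n\le\Delta$. Also
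\[
\sigma^2\le K_rB^{2-r}=B^2u/n,\qquad \tau\le K_rB^{1-r}=Bu/n .
\]
The inequality of \citet{vbe65} states that $\E|\sum_i\xi_i|^r\le2\sum_i\E|\xi_i|^r$ for independent centered $\xi_i$ and $1\le r\le2$. It gives $\E|\hat\tau-\tau|^r\le2^{r+1}K_rn^{1-r}$, so $\P(\hat\tau>\tau+4\Delta)\le\delta$. Apply Theorem~\ref{thm:bern} with $t=\tau+4\Delta$. The terms other than $\alpha$ and $16\eta u$ total at most $(\sqrt2+3+15/2)\Delta\le12\Delta$. \qed

\subsection{Proof of Corollary~\ref{cor:infl}}\label{app:infl}
Attach to each response, including the test response, an independent variable $e\sim\mathrm{Unif}[0,\gamma]$. The methods ignore it, so $w$ and $P_e(\Dv)$ are unchanged. The scores $\tilde s_D(x,y,e)=s_D(x,y)+e$ form a $(c,1/\gamma)$-regular family. By \eqref{eq:compare},
\[
S-(S_i+\gamma)\le\tilde s_\Dv(x,y,e)+c(x)-\tilde s_\Dv(X_i,Y_i,e_i).
\]
This is \eqref{eq:compare} for the inflated methods and the scores $\tilde s$. The preceding proofs use only regularity and \eqref{eq:compare}, so they apply with $L=1/\gamma$. \qed

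\subsection{Proof of Corollary~\ref{cor:px}}
Since $c$ is constant, \eqref{eq:compare} holds for both methods with $s_D(x,y)=|y-\hat\mu_D(x)|$. Let $F_D$ and $F_0$ be the distribution functions under $Q$ of $s_D$ and of $s_0(x,y)=|y-\mu_0(x)|$. Put
\[
\gamma=14c\sqrt{nu},\qquad a=\alpha+(\sqrt2\,\sigma+1)\sqrt{\frac un}+\frac{3Bu}n,\qquad \Gamma=L_0\big(2b+\tfrac72c\sqrt{nu}\big).
\]
The claim is trivial unless $a+\Gamma<1$, which we assume.

Apply Appendix~\ref{app:bern} to the scores $\tilde s$ of Appendix~\ref{app:infl}, for which $14\eta u=14cu/\gamma=\sqrt{u/n}$. With probability at least $1-\delta$, \eqref{eq:good} holds for $\tilde s_\Dv$ and its quantile $\tilde q_\Dv\ge q_\Dv$. If $s_\Dv(x,y)\le q_\Dv-c-\gamma$, then by \eqref{eq:compare}, $S_i<S$ implies $s_\Dv(Z_i)+e_i<\tilde q_\Dv$. On that event the uninflated sets therefore satisfy
\begin{equation}\label{eq:deflate}
P_e(\Dv)\le1-F_\Dv(q_\Dv-c-\gamma).
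\end{equation}

Next we compare $F_\Dv$ with $F_0$ at a fixed point $t$. Let $V_\Dv(x)=|\hat\mu_\Dv(x)-\E\hat\mu_\Dv(x)|$. Replacing one point changes $\hat\mu_\Dv(x)$ by at most $c$, so $\P(V_\Dv(x)\ge r)\le2e^{-2r^2/(nc^2)}$ for all $r>0$ \citep{mcdiarmid89}. Since $|s_\Dv-s_0|\le b+V_\Dv$, for $r_0=c\sqrt{nu/2}$ we have
\[
|F_\Dv(t)-F_0(t)|\le2L_0(b+r_0)+Q\big(r_0<|s_0-t|-b\le V_\Dv\big).
\]
The variable $|s_0-t|$ has a density bounded by $2L_0$. By Fubini's theorem, the last term has expectation at most
\[
4L_0\int_{r_0}^\infty e^{-2r^2/(nc^2)}\,dr\le L_0c\sqrt{2n/u}\;e^{-u}.
\]
By Markov's inequality and $u>\log2$, with probability at least $1-\delta/2$,
\[
|F_\Dv(t)-F_0(t)|\le2L_0b+\sqrt2\,(1+1/u)L_0c\sqrt{nu}<\Gamma .
\]
Choose $t_1$ with $F_0(t_1)=1-a-\Gamma$, and use this bound at $t_1$ and at $t_1-c-\gamma$. The first use gives $F_\Dv(t_1)<1-a$, so $q_\Dv\ge t_1$. Together with \eqref{eq:deflate}, the second gives, with total probability at least $1-2\delta$,
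\[
P_e(\Dv)\le1-F_0(t_1-c-\gamma)+\Gamma\le a+2\Gamma+L_0(c+\gamma)\le a+L_0\big(4b+23c\sqrt{nu}\big).
\]
The last step uses $c\le2c\sqrt{nu}$. \qed

\section{Proofs of Optimality}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}
The set $\Gc_a$ is convex and weakly compact in $L^2(P_X)$. The function $m$ is affine and weakly continuous in $g$, and convex and continuous in $\lambda\in[0,\infty)$. Under these conditions the minimax theorem of \citet{sion58} gives
\[
\max_{g\in\Gc_a}\inf_{\lambda\ge0}m(\lambda,g)=\inf_{\lambda\ge0}M(\lambda,a)=e^{-I(a)} .
\]
Let $g_*$ be a maximizer and $g=e^{-\kappa}g_*+1-e^{-\kappa}$. Then $a':=\E_Qg\in(a,1)$. Since $m$ is affine in $g$ and positive, $m(\lambda,g)\ge e^{-\kappa-I(a)}$ for all $\lambda\ge0$.

Given $X=x$, draw $Y$ uniformly from $[2,3]$ with probability $g(x)$, and uniformly from $[0,1]$ otherwise. Put $\xi_i=W_i(\alpha-\ind\{Y_i\ge2\})$. For $y\ge0$, each method excludes $y$ if \eqref{eq:rej} holds with $S_i=Y_i$ and $S=y$. If $\sum_i\xi_i\ge B$, this happens for all $x$ and all $y\in[2,3]$, so $P_e(\Dv)\ge a'>a$.

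The $\xi_i$ are i.i.d.\ and bounded. Let $\psi(r)=\sup_{\lambda\in\Real}\{\lambda r-\log\E e^{\lambda\xi_1}\}$. Cram\'er's theorem \citep[Theorem 2.2.3]{dz98} states that $\liminf_n\frac1n\log\P(\frac1n\sum_i\xi_i\in O)\ge-\inf_O\psi$ for every open set $O$. Taking $O=(r/2,\infty)$ gives, for every $r>0$,
\[
\liminf_n\frac1n\log\P\Big(\sum_i\xi_i\ge B\Big)\ge-\psi(r).
\]
As $0<a'<1$, $\xi_1$ takes both signs with positive probability. So the convex function $\psi$ is finite near $0$, and hence continuous there. As $\E\xi_1=\alpha-a'<0$, we have $\psi(0)=-\log\inf_{\lambda\ge0}m(\lambda,g)\le I(a)+\kappa$. Let $r\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}
\emph{Construction.} Let $n_0=\lfloor n/4\rfloor$, $p_l=\binom nl2^{-n}$, $p=\sum_{l<n_0}p_l\in(0,1/2]$ and $d=\lfloor1/p\rfloor$. Append independent fair bits $\omega_1,\dots,\omega_d$ to the covariate, and let $Y\sim\mathrm{Unif}[0,1]$ be independent of everything else. For a tuple $D$ of any size, let $N_j(D)$ count its points with $\omega_j=1$, and define
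\[
\hat\mu_D(x,\omega)=-\frac\eta2\max_{j\le d}\ \omega_j\big(n_0-N_j(D)\big)_+ .
\]
The algorithm is symmetric. A deletion changes each $N_j$ by at most one, so Assumption~\ref{as:stab} holds with $c\equiv\eta$. Since $\hat\mu_D\le0$, the residual is $s_D=y-\hat\mu_D$, and Assumption~\ref{as:dens} holds with $L=1$.

\emph{A rare feature.} Let $\mathcal E$ be the event that exactly one $j$ has $N_j(\Dv)<n_0$, and that $N_j(\Dv)=n_0-k$ for this $j$. The ratio $p_{l-1}/p_l=l/(n-l+1)$ is at most $1/3$ for $l\le n_0$. It is at least $1/7$ for $l\ge n_0-k+1$, since then $8l\ge n+1$. Hence $p\le\frac32p_{n_0-1}$ and $p_{n_0-k}\ge\frac23\,7^{1-k}p$. Using $dp\ge1/2$ and $(1-p)^{d-1}\ge1/e$,
\[
\P(\mathcal E)=d\,p_{n_0-k}(1-p)^{d-1}\ge\frac7{3e}\,7^{-k}.
\]

\emph{Undercoverage.} Condition on training bits for which $\mathcal E$ occurs. Then $s_\Dv=y+\beta\omega_j$ with $\beta=k\eta/2$, and at most $n/4$ training points have $\omega_j=1$. Put
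\[
t=1-\alpha+\beta/4+3\sqrt{K/n}.
\]
The hypotheses on $k$ and $n$ give $\beta\le t\le1$. The variables $\xi_i=W_i(\alpha-\ind\{s_\Dv(Z_i)\ge t\})$ are conditionally independent, with variances at most $K$. Their means are $\alpha-1+t-\beta\omega_{ij}$, where $\omega_{ij}$ is bit $j$ of point $i$, and these sum to at least $3\sqrt{nK}$. By Chebyshev's inequality, $\sum_i\xi_i\ge\sqrt{nK}$ with conditional probability at least $3/4$.

Suppose this occurs, and take a test point with $w(x)\le\sqrt{nK}$ and $s_\Dv\ge t+\eta$. Then
\[
\sum_iW_i\ind\{s_\Dv(Z_i)<t\}\ge(1-\alpha)\Big(\sum_iW_i+w(x)\Big).
\]
By Assumption~\ref{as:stab}, $S-S_i\ge s_\Dv(x,\omega,y)-s_\Dv(Z_i)-\eta$, both for full conformal and for the first jackknife+ choice of $(S_i,S)$. So $s_\Dv(Z_i)<t$ implies $S_i<S$, and both methods exclude the test point. Markov's inequality gives $Q(w>\sqrt{nK})\le\sqrt{K/n}$. Therefore
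\[
P_e(\Dv)\ge1-t+\frac\beta2-\eta-\sqrt{\frac Kn}=\alpha+\Big(\frac k8-1\Big)\eta-4\sqrt{\frac Kn}.
\]
This has probability at least $\frac34\cdot\frac7{3e}\,7^{-k}\ge7^{-k}/2$. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}
The algorithm in Theorem~\ref{thm:lower}(i) has $c=0$, so it is admissible for every $\eta_n$. Letting $\kappa\downarrow0$ there gives the lower bound in \eqref{eq:exact} for all three methods. The upper bound for split conformal is Theorem~\ref{thm:split}. For the other two methods, apply Theorem~\ref{thm:main} with $\bar c=\eta_n/L$, with $\lambda=\lambda_a$, and with $a-\eta_n$ in place of $a$. Then $\pi_n=0$. For all large $n$ we have $a-\eta_n>\alpha$ and $\theta\le\theta_0$ for a fixed $\theta_0<1$, so
\[
\sup\P\big(P_e(\Dv)>a\big)\le\frac{M(\lambda_a,a-\eta_n)^n}{1-\theta_0}.
\]
By Lemma~\ref{lem:M}, $M(\lambda_a,a-\eta_n)\to M(\lambda_a,a)=e^{-I(a)}$. \qed

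\end{document}
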